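# The Cost of Sampling One Level of a Rank-Structured Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The black-box compression algorithms of Levitt and Martinsson for uniform $\mathcal H^1$ and $\mathcal H^2$ matrices apply the admissible blocks of one level to a Gaussian vector. In $d$ dimensions, graph coloring does this with at most $5^d$ matrix-vector products once the coarser levels have been subtracted. The optimal cost of this step is determined here for fully populated levels, among all adaptive algorithms with access to the matrix and its transpose. An exact sample takes exactly $4^d$ products. A sample with relative root mean square error $\delta\in[e^{-d},1/20]$ takes $\exp(\Theta(\sqrt{d\log(1/\delta)}))$ products as $d$ grows. For an arbitrary tessellation, with error measured against the whole matrix, a semidefinite program yields test matrices that are optimal up to a factor $O(\delta^{-2})$ in cost and a constant factor in error. The results concern the sampling step and not the subsequent computation of coupling matrices.

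## 1. Introduction

We study how many matrix-vector products it takes to separate one level of a rank-structured matrix from the rest. Levitt and Martinsson [8], refining the peeling algorithm of Lin, Lu and Ying [10], obtain the shared basis of a box $\alpha$ from the sample

$$
Y_\alpha=\sum_{\beta\in\mathcal L^{\rm int}_\alpha}A_{\alpha\beta}G_\beta. \tag{1.1}
$$

Here $\mathcal L^{\rm int}_\alpha$ is the interaction list of $\alpha$, and $G$ is a Gaussian matrix with $r$ columns. The product $AG$ does not give (1.1), because it includes the neighbors of $\alpha$. In [8], one applies $A$ to several copies of $G$ with some blocks set to zero, and chooses the zero patterns by coloring a graph. In $d$ dimensions, at most $5^d$ copies are needed.

How far can $5^d$ be reduced if the test vectors are unrestricted and adaptive, products with $A^*$ are allowed, and the post-processing is arbitrary? We give four answers. The lower bounds assume that every box holds at least $r$ points. In items 1, 2 and 4, the coarser levels are assumed to have been subtracted exactly.

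1. **Exact samples.** Forming (1.1) takes exactly $4^dr$ products (Theorem 4.1). The best coloring uses $\Theta(d\,4^d)$ colors from level 3 onward (Proposition 4.2).
2. **Approximate samples.** Relative error $\delta\in[e^{-d},1/20]$ takes $r\exp(\Theta(\sqrt{d\log(1/\delta)}))$ products (Theorem 4.6). At fixed accuracy the cost is therefore subexponential in $d$, and no algorithm makes it polynomial. The upper bound uses test matrices of the same form as in [8], but combines their outputs with signed coefficients.
3. **Arbitrary tessellations.** When error is measured against the whole matrix, the cost is governed by the square of an approximate factorization norm (Theorem 4.3). This norm and the associated test matrices are obtained by semidefinite programming.
4. **Unequal variances.** Suppose the variances of the random entries seen by a box may differ by a factor $\kappa\in[2,d]$. Linear schemes with fourth moments $O(\kappa^2)$ then need $\exp(\Theta(\sqrt{d/\kappa}))$ products to give every box one sample, up to factors polynomial in $\kappa$ (Theorem 4.9).

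Item 1 is an improvement in every dimension. The constants in items 2 and 4 have not been optimized, and those results describe growth in $d$.

**Remark 1.1 (Related work).** The closest work is the tagging method of Pearce, Yesypenko, Levitt and Martinsson [14]. It combines $3^d+1$ test matrices linearly and needs no peeling. It rescales each term of the sample by a box-dependent number, so it does not produce (1.1). Theorem 4.9 limits how uniform these numbers can be with few tags. Block nullification [2, 9, 20] also removes the near field, at a cost proportional to its number of active indices. Replacing coloring by linear combination is a classical idea for sparse Jacobians [13]. The lower bounds that we know of [4, 5, 12] concern recovering or approximating a whole matrix, which is a different task from forming a sample.

Our tools come from communication complexity, since deciding whether two boxes are neighbors contains the set disjointness problem. The approximate factorization norm was studied by Linial and Shraibman [11], and related to approximate rank by Lee and Shraibman [7]. The square root originates in Razborov's quantum lower bound for disjointness [15], and its dependence on $\delta$ in [3]. Lemma 2.2 adapts the recursive search of Aaronson and Ambainis [1] and Sherstov's robust polynomials [17]. Lemma 2.3 is a variant of Špalek's dual polynomial [18], and Lemma 4.5 is an instance of Sherstov's pattern matrix method [16]. We prove these three lemmas in the form needed, but claim no novelty for their ideas.

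Section 2 collects the tools, Section 3 defines the problem, and Section 4 contains the constructions and lower bounds.

## 2. Preliminaries

### 2.1. Notation

Matrices are real, and $A^*$ is the transpose. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. The sum of the absolute values of the entries of a matrix or function is $\|\cdot\|_1$. The diagonal matrix with diagonal $p$ is $D_p$. The letters $c$ and $C$ denote positive absolute constants. Throughout,

$$t=\min\{d,\log(1/\delta)\}.$$

### 2.2. The factorization norm

Let $\gamma(X)$ be the least number for which $X_{\alpha\beta}=u_\alpha^*v_\beta$ with vectors satisfying $\|u_\alpha\|^2,\|v_\beta\|^2\le\gamma(X)$. This is a norm. Taking tensor products of the vectors shows that it is submultiplicative under entrywise products. Its approximate version

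$$\gamma_\varepsilon(M)=\min\{\gamma(X): |X_{\alpha\beta}-M_{\alpha\beta}|\le\varepsilon\text{ for all }\alpha,\beta\}$$

is the value of a semidefinite program in the Gram matrix of the vectors [11].

Let $\gamma^*$ be the dual norm. By semidefinite programming duality, $\gamma^*(\Phi)$ is the minimum of $\frac12(\sum a_\alpha+\sum b_\beta)$ subject to

$$\begin{bmatrix}D_a&-\Phi\\-\Phi^*&D_b\end{bmatrix}\succeq0.$$

This constraint says that $\Phi=D_a^{1/2}RD_b^{1/2}$ for some $R$ with $\|R\|\le1$. After normalizing $a$ and $b$, we find that every $\Phi\neq0$ has a factorization

$$\Phi=D_p^{1/2}KD_w^{1/2},\qquad p,w\text{ probability vectors},\tag{2.1}$$

with $\|K\|\le\gamma^*(\Phi)$. Conversely, the Cauchy–Schwarz inequality shows that any factorization (2.1) satisfies

$$\langle\Phi,X\rangle\le\|K\|\,\gamma(X).\tag{2.2}$$

### 2.3. Products with a Gaussian matrix

Let $A$ have independent centered Gaussian entries with variances $\sigma_{ij}^2>0$, and put $\|W\|_\sigma^2=\sum\sigma_{ij}^2W_{ij}^2$. The following fact is standard [19].

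**Lemma 2.1.** *Suppose that a deterministic algorithm adaptively evaluates finitely many products $A\omega_s$ and $A^*\psi_s$. Let $\mathcal S$ be the space of matrices $\sum_s a_s\omega_s^*+\sum_s\psi_sb_s^*$, with arbitrary vectors $a_s,b_s$. For a fixed matrix $T$, let $W$ be its orthogonal projection onto $\mathcal S$ in the norm $\|\cdot\|_\sigma$. Given the answers, $\langle T,A\rangle$ is Gaussian with variance $\|T-W\|_\sigma^2$.*

*Proof.* The answers reveal exactly the functionals $\langle X,A\rangle$ with $X\in\mathcal S$. The covariance of two linear functionals is the $\sigma$-inner product of the matrices defining them. This proves the claim for fixed queries. An adaptive query is a function of the earlier answers, so it is fixed once we condition on them. Induction gives the same conditional law. ∎

### 2.4. Two polynomial constructions

Write a function on $\{0,1\}^n$ as $f(z)=\sum_Jf_J\prod_{i\in J}z_i$, and define

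$$\operatorname{size}(f)=\sum_{J:\,f_J\ne0}\max\{1,|f_J|\}\,5^{|J|}.$$

Size is subadditive and submultiplicative. It does not increase when variables are set to zero.

**Lemma 2.2.**

*(a) For each $n\ge1$, there is a function $g$ on $\{0,1\}^n$ with $g(0)=0$, $\frac34\le g(z)\le1$ for $z\ne0$, and $\operatorname{size}(g)\le600^{16\sqrt n}$.*

*(b) For $0<\delta\le\frac12$, there is a function $F$ on $\{0,1\}^d$ with $F(0)=0$, $|F(z)-1|\le\delta$ for $z\ne0$, and $\operatorname{size}(F)\le e^{C\sqrt{dt}}$.*

*Proof.* (a) Say that $f$ has ratio $\lambda$ if $f(0)=0$ and $1/\lambda\le f\le1$ elsewhere. For $b\in\{1,5\}$, add $b$ copies of $f$ on disjoint variables and divide by $b+1/\lambda$. Call the result $u$, and put $f'=4u(1-u)$.

The nonzero values of $u$ lie in $[1/(b\lambda+1),\,b\lambda/(b\lambda+1)]$, which is symmetric about $\frac12$. Hence $f'$ has ratio

$$\lambda'=\frac{(b\lambda+1)^2}{4b\lambda}.$$

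For $b=5$ this gives $\lambda'+3\le\frac54(\lambda+3)$. For $b=1$ it gives $\lambda'-1\le\frac14(\lambda-1)$. In both cases $\operatorname{size}(f')\le120\operatorname{size}(f)^2$.

Start from $f=z_1$, which has ratio 1 and size 5. Take $j$ steps with $b=5$, where $n\le5^j<5n$. The ratio is then at most $4(5/4)^j$. Next take $h$ steps with $b=1$, where $h$ is least with $4^h\ge12(5/4)^j$. The ratio is now at most $4/3$.

Each step at most squares $120\operatorname{size}(f)$, so the final size is at most $600^{2^{j+h}}$. Moreover $4^{j+h}\le48\cdot5^j\le256n$. Setting the surplus variables to zero gives $g$.

(b) Let $s=\lceil\log_2(1/\delta)\rceil$. If $s\ge d$, take $F=1-\prod_i(1-z_i)$, which has size at most $6^d$.

Otherwise, split the variables into $s$ nonempty groups of at most $2d/s$ variables. Let $g_1,\dots,g_s$ be the functions from (a) for these groups. Put $h_0(u)=1$ and $h_j(u)=-u(1-u)^{j-1}$ for $j\ge1$. For $u\in\{0\}\cup[\frac34,1]$,

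$$\sum_{j\ge0}h_j(u)=\mathbf 1_{\{u=0\}},\qquad \sum_{j\ge0}2^j|h_j(u)|\le5.$$

Define

$$F=1-\sum_{j_1+\dots+j_s\le4s}\ \prod_{i=1}^s h_{j_i}(g_i).$$

Then $F(0)=0$. For $z\ne0$ the untruncated sum is zero, and the omitted terms total at most $2^{-4s}5^s\le\delta$ in absolute value.

The sum has at most $2^{5s}$ terms. Each has size at most $(1+600^{16\sqrt{2d/s}})^{4s}$. Hence $\log\operatorname{size}(F)\le C\sqrt{ds}$. ∎

The second construction will certify that the first cannot be improved substantially. The Fourier coefficients of a function $\varphi$ on $\{0,1\}^n$ are $\widehat\varphi_J=2^{-n}\sum_z\varphi(z)\prod_{i\in J}(-1)^{z_i}$.

**Lemma 2.3.** *For integers $n\ge1$ and $a\ge5$, there is a function $\varphi$ on $\{0,1\}^n$ such that:*

- *$\varphi(0)=-1$ and $\sum_{z\ne0}\varphi(z)=1$;*
- *its negative values at points $z\ne0$ have total magnitude at most $4/(a-1)$;*
- *$\widehat\varphi_J=0$ whenever $|J|\le\sqrt{n/a}$.*

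*In particular, $\|\varphi\|_1\le2+8/(a-1)$.*

*Proof.* Let $D=\lfloor\sqrt{n/a}\rfloor$. Lagrange interpolation gives weights such that

$$P(0)=\ell_0P(1)+\sum_{j=1}^D\ell_jP(aj^2)$$

for every polynomial $P$ of degree at most $D$. The weights sum to 1. For $j\ge1$,

$$|\ell_j|=\frac1{aj^2-1}\prod_{\substack{1\le i\le D\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
=\frac1{aj^2-1}\cdot\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{(a-1)j^2}.$$

Thus $\sum_{j\ge1}|\ell_j|\le4/(a-1)\le1$, and so $\ell_0\ge0$.

Give the origin mass $-1$. Spread $\ell_0$ evenly over the points of Hamming weight 1, and $\ell_j$ evenly over those of weight $aj^2$. The average of a multilinear monomial of degree $e$ over the points of weight $x$ is $\binom xe/\binom ne$, a polynomial of degree $e$ in $x$. Therefore $\varphi$ is orthogonal to all polynomials of degree at most $D$. ∎

## 3. Rank-structured matrices and the sampling problem

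We use the dyadic tree of [8] and fix a level $l\ge2$. Its boxes are indexed by $\alpha\in\{0,\dots,2^l-1\}^d$, and they partition $A$ into blocks $A_{\alpha\beta}$. Two boxes are *neighbors* if $\max_i|\alpha_i-\beta_i|\le1$. They *interact* if their parents are neighbors but they are not. Let $M_l(\alpha,\beta)$ be 1 for interacting pairs and 0 otherwise.

We call $A$ *peeled* if $A_{\alpha\beta}=0$ unless $\alpha$ and $\beta$ are neighbors or interact. This is the matrix left after exact subtraction of the coarser levels. Two facts will be used repeatedly:

- A nonzero block of a peeled matrix has $|\alpha_i-\beta_i|\le3$ for all $i$.
- Every matrix supported on the boxes $\{0,1,2,3\}^d$ is peeled.

More generally, consider any partition of the rows and columns into boxes, and a zero-one matrix $M$ indexed by those boxes. Let $M\circ A$ have blocks $M_{\alpha\beta}A_{\alpha\beta}$. In this notation, (1.1) is $(M_l\circ A)G$.

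**Definition 3.1 (Sampler).** A *sampler of cost $q$* receives a standard Gaussian matrix $G$ with $r$ columns, drawn independently of $A$. It applies $A$ or $A^*$ to at most $q$ vectors in total and returns a matrix $Y$. The vectors and the output may be any measurable functions of $G$, earlier answers, and additional randomness. The sampler has *relative accuracy* $\delta$ on $A$ if

$$\mathbb E\|Y-(M\circ A)G\|_F^2\le\delta^2r\|M\circ A\|_F^2.$$

It has *absolute accuracy* $\delta$ if the same holds with $\delta^2r\|A\|_F^2$ on the right.

Relative accuracy implies absolute accuracy. Let $q_l(\delta)$ be the least cost of a sampler for $M_l$ with relative accuracy $\delta$ on every peeled matrix. As in the sampling step of [8], no assumption is made on the ranks of the blocks. We call the level *full* if each of its $2^{dl}$ boxes contains at least $r$ points.

The samplers that we construct return $Y_\alpha=\sum_\beta w_{\alpha\beta}A_{\alpha\beta}G_\beta$, with weights independent of $G$. Since the blocks $G_\beta$ are independent and centered,

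$$\mathbb E\|Y-(M\circ A)G\|_F^2=r\sum_{\alpha,\beta}\mathbb E(w_{\alpha\beta}-M_{\alpha\beta})^2\,\|A_{\alpha\beta}\|_F^2.\tag{3.1}$$

## 4. Sampling with linear combinations of test matrices

### 4.1. Exact sampling

We begin in one dimension. Let $s_a(x)=1$ if $x-a\equiv-1,0,1\pmod 6$, and $s_a(x)=0$ otherwise. Over one period,

$$
\begin{bmatrix}1&s_0&s_1&s_2\end{bmatrix}=
\begin{bmatrix}1&1&1&0\\1&1&1&1\\1&0&1&1\\1&0&0&1\\1&0&0&0\\1&1&0&0\end{bmatrix}.
$$

Each column defines a test matrix, with $G_\beta$ in place of a one in row $\beta$. Box $\alpha$ needs the pattern $1-s_\alpha$. Since $s_{a+3}=1-s_a$, that pattern is either one of the columns or a difference of two. Four test matrices thus serve all boxes.

**Theorem 4.1.** *For any distribution of points, $q_l(0)\le4^dr$. Equality holds if the level is full.*

*Proof.* Use the $4^d$ test matrices with blocks $f_1(\beta_1)\cdots f_d(\beta_d)G_\beta$, where each $f_i\in\{1,s_0,s_1,s_2\}$. For every $\alpha$, the weight function

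$$w_{\alpha\beta}=1-\prod_is_{\alpha_i}(\beta_i)$$

is a linear combination of these patterns. It equals $M_l(\alpha,\beta)$ on neighboring and interacting pairs. This proves the upper bound.

For the lower bound, keep $r$ indices in each box of $\{0,1,2,3\}^d$. Let $A$ be standard Gaussian on these rows and columns and zero elsewhere, and restrict all vectors to these indices. On these boxes,

$$M_l=\mathbf 1\mathbf 1^*-B^{\otimes d},$$

where $B$ is the $4\times4$ tridiagonal matrix of ones. We have $\det B=-1$ and $B^{-1}\mathbf 1=(1,0,0,1)^*$. Therefore $\mathbf 1^*(B^{\otimes d})^{-1}\mathbf 1=2^d\ne1$, and this submatrix of $M_l$ is invertible.

For $1\le h\le r$, let $m_{\alpha h}$ be the vector with blocks $M_l(\alpha,\beta)G_\beta(:,h)$. The restricted blocks $G_\beta$ are almost surely invertible, so these $4^dr$ vectors are linearly independent. The sampler must output $e_i^*Am_{\alpha h}$ for each index $i$ of box $\alpha$.

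Fix $G$ and the sampler's randomness. By Lemma 2.1, exactness forces $e_im_{\alpha h}^*\in\mathcal S$ almost surely. Let $P_L$ and $P_R$ be the orthogonal projectors onto the spans of the vectors supplied to $A^*$ and $A$, respectively. Then

$$(I-P_L)e_im_{\alpha h}^*(I-P_R)=0.$$

For each $\alpha$, either all $r$ vectors $e_i$ lie in the range of $P_L$, or all $r$ vectors $m_{\alpha h}$ lie in the range of $P_R$. Hence $q\ge\operatorname{rank}P_L+\operatorname{rank}P_R\ge4^dr$. ∎

### 4.2. Comparison with graph coloring

In the graph used for uniform sampling in [8], two boxes are incompatible if a neighbor of one interacts with the other. Let $\chi_{\rm unif}$ be its chromatic number.

**Proposition 4.2.** *On a full level $l\ge3$, we have $(d+4)4^{d-1}\le\chi_{\rm unif}\le(d+1)4^d$.*

*Proof.* The neighbors and interaction list of $\alpha$ together consist of the boxes with $-2\le(-1)^{\alpha_i}(\beta_i-\alpha_i)\le3$ for all $i$. So if a neighbor of $\alpha'$ interacts with $\alpha$, then

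$$\alpha'\ne\alpha\quad\text{and}\quad-3\le(-1)^{\alpha_i}(\alpha_i'-\alpha_i)\le4\ \text{ for all }i.\tag{4.1}$$

The converse holds if $\alpha'$ has all $3^d$ neighbors, because each nonzero offset in $[-3,4]$ is within distance 1 of $-2$, $2$ or $3$.

For the upper bound, color $\alpha$ by the pair

$$\Big(\alpha\bmod4,\ \ \sum_i(-1)^{\alpha_i}\lfloor\alpha_i/4\rfloor\bmod(d+1)\Big).$$

If (4.1) holds and $\alpha'\equiv\alpha\pmod4$, the two sums differ by the number of coordinates in which the boxes differ. That number lies between 1 and $d$, so the coloring is proper.

For the lower bound, consider the words in $\{2,\dots,6\}^d$ in which no 2 occurs before a 6. Counting by the position of the first 2 gives $4^d+d\,4^{d-1}$ words. Two such words cannot have entries $(2,6)$ in one coordinate and $(6,2)$ in another. Thus (4.1) holds for one ordering of every pair, and the words form a clique. ∎

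The resulting numbers of test matrices in low dimensions are as follows.

| $d$ | Scheme of [8] | Lower bound for any coloring | Optimum |
|---|---|---|---|
| 1 | 5 | 5 | 4 |
| 2 | 25 | 24 | 16 |
| 3 | 125 | 112 | 64 |

### 4.3. Arbitrary tessellations

We next allow an error, and drop all geometric assumptions.

**Theorem 4.3.** *Let $M$ be a nonzero zero-one matrix and let $0<\delta<1$. Suppose that each row box and each column box has at least $r$ indices. The least cost $q$ of a sampler with absolute accuracy $\delta$ on every $A$ satisfies*

$$\frac r6\,\gamma_{\sqrt6\,\delta}(M)^2\ \le\ q\ \le\ r\left\lceil\frac{3\,\gamma_{\delta/2}(M)^2}{\delta^2}\right\rceil.$$

*The upper bound uses only nonadaptive products with $A$.*

*Proof of the upper bound.* Let $u_\alpha,v_\beta$ attain $\Gamma=\gamma_{\delta/2}(M)$, and put $s=\lceil3\Gamma^2/\delta^2\rceil$. Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_s$. Let $\Omega_j$ have blocks $(\xi_j^*v_\beta)G_\beta$, and return

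$$Y_\alpha=\frac1s\sum_{j=1}^s(\xi_j^*u_\alpha)\,(A\Omega_j)_\alpha.$$

The resulting weight $w_{\alpha\beta}$ has mean $u_\alpha^*v_\beta$ and variance at most $2\Gamma^2/s$. Hence $\mathbb E(w_{\alpha\beta}-M_{\alpha\beta})^2\le\delta^2/4+2\delta^2/3<\delta^2$. Now apply (3.1).

*Proof of the lower bound.* We claim that every $\Phi$ with $\|\Phi\|_1=1$, factored as in (2.1), satisfies

$$\langle\Phi,M\rangle\le\sqrt6\,\delta+\sqrt{6q/r}\,\|K\|.\tag{4.2}$$

The claim implies the lower bound. Indeed, if $\gamma_{\sqrt6\delta}(M)>\sqrt{6q/r}$, then the ball $\{\gamma\le\sqrt{6q/r}\}$ can be strictly separated from the entrywise ball of radius $\sqrt6\delta$ about $M$. This gives a $\Phi$ with $\|\Phi\|_1=1$ and

$$\langle\Phi,M\rangle-\sqrt6\,\delta>\sqrt{6q/r}\,\gamma^*(\Phi).$$

A factorization with $\|K\|\le\gamma^*(\Phi)$ then contradicts (4.2).

*Step 1: a random input.* Discard boxes with $p_\alpha=0$ or $w_\beta=0$, since $\Phi$ vanishes there. Keep $r$ indices in each remaining box, and let $A$ vanish on all other rows and columns. Give block $(\alpha,\beta)$ independent centered Gaussian entries of variance

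$$\sigma_{\alpha\beta}^2=|\Phi_{\alpha\beta}|+p_\alpha w_\beta.$$

Then $\mathbb E\|A\|_F^2=2r^2$. Below, $i$ is a row index in box $\alpha$, $j$ is a column index in box $\beta$, and $1\le h\le r$.

Entry $(i,h)$ of the desired sample is $\langle T^{ih},A\rangle$, where $T^{ih}$ vanishes outside row $i$ and $T^{ih}_{ij}=M_{\alpha\beta}G_{jh}$. Let $W^{ih}$ be the projection from Lemma 2.1, with $G$ and the sampler's randomness fixed. The mean square error of any estimate is at least the expected conditional variance, and projection does not increase the norm. Therefore

$$\mathbb E\sum_{i,h}\|T^{ih}-W^{ih}\|_\sigma^2\le2\delta^2r^3,\qquad
\mathbb E\sum_{i,h}\|W^{ih}\|_\sigma^2\le2r^3.\tag{4.3}$$

*Step 2: a linear functional.* Let $Q_\beta$ be the orthogonal polar factor of the $r\times r$ block $G_\beta$, and stack these factors into $Q$. For a family of matrices $X=(X^{ih})$, define

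$$\Lambda(X)=\sum_{i,h,j}\Phi_{\alpha\beta}\,Q_{jh}\,X^{ih}_{ij}.$$

Since $\langle Q_\beta,G_\beta\rangle=\|G_\beta\|_*$, we have $\mathbb E\Lambda(T)=r\nu\langle\Phi,M\rangle$, where $\nu=\mathbb E\|G_\beta\|_*$. The sums of the second and fourth powers of the singular values of $G_\beta$ have expectations $r^2$ and $r^2(2r+1)$. Hölder's inequality gives

$$\nu^2\ge\frac{r^6}{r^2(2r+1)}\ge\frac{r^3}3.\tag{4.4}$$

Also, $\sum_{i,h,j}|\Phi_{\alpha\beta}|Q_{jh}^2=r^2$ and $|\Phi_{\alpha\beta}|\le\sigma_{\alpha\beta}^2$. By Cauchy–Schwarz and (4.3),

$$\mathbb E|\Lambda(T-W)|\le\sqrt2\,\delta\,r^{5/2}.\tag{4.5}$$

*Step 3: the contribution of the queries.* Let $Z^{ih}$ be $W^{ih}$ with its rows scaled by $\sqrt{p_\alpha}$ and its columns by $\sqrt{w_\beta}$. Then $\|Z^{ih}\|_F\le\|W^{ih}\|_\sigma$. Let $P_L,P_R$ project orthogonally onto the spans of the correspondingly scaled query vectors. Their ranks sum to at most $q$, and $(I-P_L)Z^{ih}(I-P_R)=0$.

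Let $k_{\alpha h}$ be the vector with entries $K_{\alpha\beta}Q_{jh}$. We obtain

$$\Lambda(W)=\sum_{i,h}\langle Z^{ih},e_ik_{\alpha h}^*\rangle
=\sum_{i,h}\big\langle Z^{ih},\ P_Le_ik_{\alpha h}^*+(I-P_L)e_ik_{\alpha h}^*P_R\big\rangle.$$

The matrix with columns $k_{\alpha h}$ is $\operatorname{diag}(Q_\beta)(K^*\otimes I_r)$, whose norm is $\|K\|$. Hence the squared Frobenius norms of the second arguments in the last sum total at most

$$\sum_{i,h}\Big(\|P_Le_i\|^2\|k_{\alpha h}\|^2+\|P_Rk_{\alpha h}\|^2\Big)
\le r\|K\|^2(\operatorname{rank}P_L+\operatorname{rank}P_R)\le rq\|K\|^2.$$

By Cauchy–Schwarz and (4.3), $\mathbb E|\Lambda(W)|\le\sqrt2\,r^2\sqrt q\,\|K\|$. Adding (4.5) gives

$$r\nu\langle\Phi,M\rangle\le\sqrt2\,\delta\,r^{5/2}+\sqrt2\,r^2\sqrt q\,\|K\|.$$

Together with (4.4), this proves (4.2). ∎

**Remark 4.4 (Wide near fields).** The theorem is also informative in fixed dimension. Let $M$ select the pairs with $\max_i|\alpha_i-\beta_i|>R$, so that an interior box has $(2R+1)^d$ neighbors. The Fourier integral for the one-dimensional band of ones bounds its factorization norm by

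$$\frac1\pi\int_0^\pi\frac{|\sin((R+\frac12)\theta)|}{\sin(\theta/2)}\,d\theta\le1+\log(2R+1).$$

Thus $\gamma(M)\le1+(1+\log(2R+1))^d$. At fixed $d$ and fixed absolute accuracy, the cost is polylogarithmic in the number of neighbors.

### 4.4. Asymptotic complexity on the dyadic tree

To apply Theorem 4.3 to $M_l$, we need a suitable matrix $\Phi$.

**Lemma 4.5.** *Let $1\le n\le d/4$. Let $\psi$ be a function on $\{0,1\}^n$ with $\|\psi\|_1=1$ and $\widehat\psi_J=0$ for $|J|<D$. There are sets of $4^n$ row boxes and $4^n$ column boxes in $\{0,1,2\}^d$, and a map $\zeta$ from their pairs to $\{0,1\}^n$, with these properties:*

- *each value of $\zeta$ is attained $8^n$ times;*
- *$\zeta(\alpha,\beta)=0$ exactly when $\alpha$ and $\beta$ are neighbors;*
- *the matrix $\Phi_{\alpha\beta}=8^{-n}\psi(\zeta(\alpha,\beta))$ has $\|\Phi\|_1=1$, and $K=4^n\Phi$ has $\|K\|\le2^{-D/2}$.*

*Thus (2.1) holds with uniform $p$ and $w$.*

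*Proof.* Form $n$ groups of four coordinates, and set the remaining coordinates to zero. In each group, let

$$\alpha=(x_1,1-x_1,x_2,1-x_2),\quad x\in\{0,1\}^2,\qquad\beta=(1,1,1,1)+e_y,\quad y\in\{1,2,3,4\}.$$

The corresponding bit of $\zeta$ is 1 if $\alpha_y=0$. This happens exactly when some coordinate of the group differs by 2.

Let $S$ be the $4\times4$ matrix with entry $-1$ where this bit is 1, and $+1$ elsewhere. Its columns are $v,-v,v',-v'$, where $v$ and $v'$ are orthogonal sign vectors with zero sum. So its row and column sums vanish, and $\|S/4\|=2^{-1/2}$. The first two assertions follow, as does $\|\Phi\|_1=1$.

Let $S_J$ be the tensor product with factor $S/4$ in the positions of $J$ and $\mathbf 1\mathbf 1^*/4$ in the others. Fourier expansion gives $K=\sum_J2^n\widehat\psi_JS_J$. Distinct matrices $S_J$ have orthogonal row spaces and orthogonal column spaces. Since $|2^n\widehat\psi_J|\le1$, we get $\|K\|\le\max_{|J|\ge D}\|S_J\|\le2^{-D/2}$. ∎

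**Theorem 4.6.** *On a full level $l\ge2$, for all $d,r\ge1$ and $0<\delta\le1/20$,*

$$c\,r\,e^{c\sqrt{dt}}\le q_l(\delta)\le r\,e^{C\sqrt{dt}},\qquad t=\min\{d,\log(1/\delta)\}.$$

*The upper bound holds for any distribution of points. The lower bound holds even if only absolute accuracy is required.*

*Proof of the upper bound.* Take $F$ from Lemma 2.2(b). For each $J$ with $F_J\ne0$ and each $a\in(\mathbb Z/5)^J$, define a test matrix $\Omega_{J,a}$. Its block $\beta$ is $G_\beta$ if $\beta_i-a_i\equiv2$ or $3\pmod5$ for all $i\in J$, and zero otherwise. There are at most $\operatorname{size}(F)$ such matrices. Return

$$Y_\alpha=\sum_JF_J\,(A\Omega_{J,\;\alpha_J\bmod5})_\alpha.$$

The weights are $w_{\alpha\beta}=F(z(\alpha,\beta))$, where

$$z_i(\alpha,\beta)=\mathbf 1\{\beta_i-\alpha_i\equiv2\text{ or }3\ (\mathrm{mod}\ 5)\}.\tag{4.6}$$

When $|\alpha_i-\beta_i|\le3$, we have $z_i=1$ exactly if $|\alpha_i-\beta_i|\ge2$. So the weights vanish on neighbors and lie in $[1-\delta,1+\delta]$ on interacting pairs. Equation (3.1) gives relative accuracy $\delta$.

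*Proof of the lower bound.* Let $M$ be the restriction of $M_l$ to $\{0,1,2,3\}^d$, and put $\varepsilon=\sqrt6\,\delta<1/8$. Every matrix on these boxes is peeled, so Theorem 4.3 gives $q\ge r\gamma_\varepsilon(M)^2/6$. Since $\gamma_\varepsilon(M)\ge1-\varepsilon$, a small enough $c$ covers $d<2560$.

For $d\ge2560$, put $n=\lfloor d/4\rfloor$ and

$$s=\min\Big\{\Big\lfloor\log_4\frac1{2\varepsilon}\Big\rfloor,\ \Big\lfloor\frac n{640}\Big\rfloor\Big\}.$$

Then $s\ge1$ and $s\ge ct$. Take $\varphi$ from Lemma 2.3 with $a=5$ on $\lfloor n/s\rfloor$ variables, so that $\|\varphi\|_1\le4$. Let $\psi=\pm\varphi^{\otimes s}/\|\varphi\|_1^s$, with the sign chosen to make $\psi(0)<0$.

Fourier degrees add under tensor products. Hence $\widehat\psi_J\ne0$ implies

$$|J|>s\sqrt{\lfloor n/s\rfloor/5}\ge D:=\sqrt{ns/10}.$$

In particular $\psi$ sums to zero. The matrix $\Phi$ from Lemma 4.5, extended by zeros, satisfies

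$$\langle\Phi,M\rangle=\sum_{z\ne0}\psi(z)=-\psi(0)\ge4^{-s}\ge2\varepsilon.$$

By (2.2), $\gamma_\varepsilon(M)\ge\frac124^{-s}2^{D/2}$. Since $s\le n/640$ gives $4s\le D/2$, we conclude that

$$q\ge\frac r{24}\,2^{D-4s}\ge\frac r{24}\,2^{\sqrt{ns/40}}.\qquad∎$$

If absolute accuracy is enough, peeling can be omitted.

**Corollary 4.7.** *On a full level $l\ge2$, and for $e^{-d}\le\delta\le1/20$, both bounds of Theorem 4.6 hold for the cost of sampling $M_l\circ A$ to absolute accuracy $\delta$ on arbitrary matrices $A$.*

*Proof.* The lower bound is contained in Theorem 4.6. For the upper bound, let $Z_i(\alpha,\beta)=\mathbf 1\{|\alpha_i-\beta_i|\ge2\}$. This is the all-ones matrix minus three matrices of the form $\mathbf 1\{\beta_i=\alpha_i+e\}$, so $\gamma(Z_i)\le4$. Define $Z_i'$ in the same way using the parents of the boxes.

Take $F$ from Lemma 2.2(b) with accuracy $\delta/4$, and apply it entrywise. The matrix $F(Z_1,\dots,Z_d)-F(Z_1',\dots,Z_d')$ is entrywise within $\delta/2$ of $M_l$. Its factorization norm is at most $2\operatorname{size}(F)$. Apply Theorem 4.3, noting that $\delta^{-2}=e^{2t}\le e^{2\sqrt{dt}}$. ∎

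**Remark 4.8 (Quality of the bases).** Let $B$ be the block row of interactions of a box in a peeled matrix. The sampler of Theorem 4.6 returns an exact Gaussian sample of $BD$, where $D$ is diagonal with entries in $[1-\delta,1+\delta]$. For $r=k+p$ with $k,p\ge2$, the expected Frobenius error of Gaussian range finding is at most $(1+k/(p-1))^{1/2}$ times the best rank-$k$ error [6, Theorem 10.5]. Applying this to $BD$ gives the same guarantee for $B$, with an extra factor $(1+\delta)/(1-\delta)$.

### 4.5. Samples with unequal variances

A range finder does not need to reproduce a prescribed $G$. It may be enough for each box to see a random vector with moments comparable to those of a Gaussian vector.

A *linear scheme of cost $q$* consists of a random matrix $\Omega$ with $q$ columns and, for each box, a random vector $\omega_\alpha\in\operatorname{range}(\Omega)$ that vanishes on the neighbors of $\alpha$. Their joint distribution is arbitrary. Box $\alpha$ reads its sample from $A\omega_\alpha$. Coloring, tagging and block nullification all have this form. The scheme has *moments $(\kappa,\mu)$* if

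$$1\le\mathbb E\,\omega_\alpha(j)^2\le\kappa,\qquad\mathbb E\,\omega_\alpha(j)^4\le\mu$$

for every $\alpha$ and every index $j$ in its interaction list.

**Theorem 4.9.** *Let $d\ge4$ and let the level be full. Every linear scheme with moments $(\kappa,\mu)$ has*

$$q\ge\frac1{6\sqrt\mu}\;2^{\sqrt{\lfloor d/4\rfloor/(40\kappa)}}.$$

*For $2\le\kappa\le d$, there is a scheme with moments $(\kappa,3\kappa^2)$ and $q\le\kappa\,e^{C\sqrt{d/\kappa}}$, in which each $\omega_\alpha$ has independent Gaussian entries.*

*Proof.* Let $n=\lfloor d/4\rfloor$ and $a=\lceil8\kappa\rceil+1\le10\kappa$. Take $\varphi$ from Lemma 2.3, so that $\|\varphi\|_1\le3$. Apply Lemma 4.5 to $\varphi/\|\varphi\|_1$, with $D=\sqrt{n/(10\kappa)}$. Choose an index $j_\beta$ in each column box and put $X_{\alpha\beta}=\omega_\alpha(j_\beta)^2$.

The matrix $X$ vanishes on neighbors. Away from the origin, $\varphi$ has positive mass at least 1 and negative mass at most $1/(2\kappa)$. Hence

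$$\mathbb E\langle\Phi,X\rangle\ge\frac13\Big(1-\frac{\kappa}{2\kappa}\Big)=\frac16.$$

On the other hand, $X$ is the entrywise square of a matrix of rank at most $q$. Its rank is therefore at most $q^2$, and $\|X\|_*\le q\|X\|_F$. Since $\mathbb E\|X\|_F\le4^n\sqrt\mu$,

$$\mathbb E\langle\Phi,X\rangle\le4^{-n}\|K\|\,q\,\mathbb E\|X\|_F\le2^{-D/2}q\sqrt\mu.$$

This proves the lower bound.

For the construction, split the coordinates into $b=\lfloor\kappa/2\rfloor$ nonempty groups of size at most $8d/\kappa$. Take the functions $g_1,\dots,g_b$ from Lemma 2.2(a) for these groups, and independent standard Gaussian vectors $\xi_1,\dots,\xi_b$. For $j$ in box $\beta$, and with $z$ as in (4.6), put

$$\omega_\alpha(j)=\frac43\sum_{s=1}^bg_s(z(\alpha,\beta))\,\xi_s(j).$$

These entries vanish on neighbors. On the interaction list, their variances lie in $[1,16b/9]\subset[1,\kappa]$. As in the proof of Theorem 4.6, all the vectors $\omega_\alpha$ lie in the span of $\sum_s\operatorname{size}(g_s)$ masked copies of the $\xi_s$. ∎

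For example, consider a fixed tagging scheme in which the magnitudes of the weights on each interaction list differ by a factor of at most $\rho$. After rescaling, it has moments $(\rho^2,3\rho^4)$. Theorem 4.9 shows that a number of tags polynomial in $d$ forces $\rho=\Omega(\sqrt d/\log d)$.

## 5. Conclusions

On a full level of a peeled matrix, the $5^d$ test matrices used for uniform sampling in [8] can be replaced by $4^d$ with the same output, and no algorithm uses fewer products. At a fixed relative error of at most $1/20$, the optimal number is $\exp(\Theta(\sqrt d))$. For general tessellations at absolute accuracy, the approximate factorization norm takes over the role of the chromatic number.

These results leave unchanged the second stage of [8], which uses up to $6^d$ test matrices per level to obtain the row bases and coupling matrices. The lower bounds apply to samplers that make no rank assumption and to linear schemes with controlled moments. They do not exclude cheaper ways of finding bases that avoid such samples.
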